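\documentclass[11pt,a4paper]{article}
\usepackage{booktabs,amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\SigTwo}{\Sigma_2^{\mathrm{p}}}

\title{Strong Equilibria in Singleton Congestion Games with Priorities:
Coalitions of Three, a Dichotomy of Delay Functions,
and a Tight Bound for Affine Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singleton congestion games and classical two-sided markets have a property in common: their equilibria resist joint deviations of any number of players. Takazawa (2024) introduced priority-based congestion games, which unify models of Ackermann et al.\ (2008) and of Bil\`o and Vinci (2023), and proved that the singleton games in this class have pure Nash equilibria. We determine how far this theorem extends to coalitions. We consider singleton games with non-player-specific delays, in which the priorities may depend on the resource and the strategy spaces on the player.

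Every pure Nash equilibrium resists coalitions of two, but there is a four-player game in which no profile resists coalitions of three. We then classify the sets of delay functions closed under nonnegative scaling and shifting. If all functions treat a tied player as the first of her class, or all treat her as the last, then every pure Nash equilibrium is strong. For every other set, strong equilibria may fail to exist, and, if the set is generated by rational-valued functions, deciding their existence is $\SigTwo$-complete. Finally, for the affine delays of Bil\`o and Vinci, no coalition deviating from a pure Nash equilibrium can improve all of its members by a factor greater than
\[
\rho^*=\min_{0<t<1}2^{1-t}\Bigl(1+\frac{t}{1-t}\,2^{-1/t}\Bigr)\approx1.6858.
\]
This constant is optimal, even for games with a unique pure Nash equilibrium.
\end{abstract}

\section{Introduction}

A pure Nash equilibrium is stable as long as the players act one at a time. If they can coordinate, the appropriate concept is the \emph{strong equilibrium} of Aumann \cite{Aum59}, from which no coalition can deviate so that all of its members gain. Few classes of games always have strong equilibria. Two of the best known are singleton congestion games and two-sided markets.

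In a \emph{congestion game} \cite{Ros73}, the players choose sets of resources, and the delay of a resource grows with the number of its users. In a \emph{singleton} game each player chooses one resource. Holzman and Law-Yone \cite{HL97} proved that every pure Nash equilibrium of a singleton congestion game is strong. Strong equilibria still exist if the delays are player-specific \cite{KLW97} or the players are weighted \cite{AFM09,HKM13}. Hoefer and Skopalik \cite{HS13} showed that they can be recognized and computed efficiently in player-specific singleton games, whereas these tasks are hard for general strategy spaces. For weighted jobs on $m$ identical machines, a pure Nash equilibrium need not be strong, but Feldman and Tamir \cite{FT09} proved that no coalition improves all of its members by a factor greater than $2-2/(m+1)$. They gave a lower bound of $5/4$, which is tight for $m=3$.

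In a \emph{two-sided market} \cite{GS62}, the resources have preferences over the players. In the marriage and college admissions problems, a matching which no individual or pair blocks is blocked by no coalition (see \cite{RS90}). Recent existence results for stable matchings with negative externalities, obtained by methods from congestion games, appear in \cite{Lex26}.

Ackermann, Goldberg, Mirrokni, R\"oglin, and V\"ocking \cite{AGMRV08} combined the two settings. In their model each resource ranks the players, with ties allowed, and serves only its best-ranked users. Bil\`o and Vinci \cite{BV23} studied affine delays arising when all resources serve their users in a common priority order and break ties at random. Resource-dependent orders without ties are studied in \cite{VST21}. Takazawa \cite{Tak24} defined \emph{priority-based congestion games}, which contain the models of \cite{AGMRV08,BV23}. Here a player suffers a delay $d(x,y)$, where $x$ users of her resource precede her and $y$ users, including herself, are tied with her. He proved that every singleton game of this kind has a pure Nash equilibrium, even if the resources rank the players differently.

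Since both parent models resist coalitions, one may expect that this theorem can be improved to give a strong equilibrium. We show that it cannot, and we locate the limit in three respects. All of our results concern singleton games with non-player-specific delays, and the negative ones use resource-dependent priorities and player-dependent strategy spaces. Table~\ref{TABours} gives a summary.

The first limit is the size of the coalition. Pairs can never gain from a pure Nash equilibrium, but a game with four players may have no profile that resists triples. This happens both in the model of Ackermann et al.\ and with affine delays.

The second limit is the shape of the delay functions. The axioms of \cite{Tak24} place $d(x,y)$ between $d(x,1)$ and $d(x+y-1,1)$. We call $d$ \emph{optimistic} if it always takes the lower value and \emph{pessimistic} if it always takes the upper value. Among the sets of functions closed under nonnegative scaling and shifting, only the entirely optimistic and the entirely pessimistic ones guarantee a strong equilibrium. For each other set generated by rational-valued functions, deciding existence is $\SigTwo$-complete.

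The third limit is the gain of the coalition. For general delays no approximation factor can be guaranteed. For affine delays, every pure Nash equilibrium is a $\rho^*$-approximate strong equilibrium, where $\rho^*\approx1.6858$, and no rule for selecting a pure Nash equilibrium guarantees a smaller factor. To our knowledge, joint deviations have not been analyzed before in the models of \cite{AGMRV08,Tak24}.

\begin{table}[t]
\centering
\caption{Our results on priority-based singleton games. ``PNE'' and ``SE'' abbreviate ``pure Nash equilibrium'' and ``strong equilibrium.'' Complexity classes refer to deciding existence. ``Exclusive'' denotes the model of \cite{AGMRV08}.}
\label{TABours}
\small
\begin{tabular}{lll}
\toprule
\textbf{Games} & \textbf{Coalition Size} & \textbf{Result}\\
\midrule
Consistent priorities & Any & Every PNE is an SE (Proposition~\ref{PROPcons})\\
All & At most $2$ & Every PNE resists them (Theorem~\ref{THMtwo})\\
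Affine, or exclusive & At most $k$, $k\ge3$ fixed & NP-complete (Theorem~\ref{THMnp})\\
\midrule
All optimistic, or all pessimistic & Any & Every PNE is an SE (Theorem~\ref{THMdich})\\
Any other closed set (rational) & Any & $\SigTwo$-complete (Theorem~\ref{THMdich})\\
\midrule
Exclusive, any fixed factor & Any & $\SigTwo$-complete (Corollary~\ref{CORapx})\\
Affine, starting from a PNE & Any & Tight factor $\rho^*$ (Theorem~\ref{THMaffine})\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{SECpre} gives the definitions and the earlier theorems that we use. Sections~\ref{SECsmall}, \ref{SECdich}, and \ref{SECaffine} treat the three limits in turn. The proofs of statements marked with $(\star)$ are in the appendix.

\section{Preliminaries}
\label{SECpre}

We write $\ZZ_+$, $\ZZ_{++}$, and $\RR_+$ for the nonnegative integers, the positive integers, and the nonnegative reals.

\subsection{Priority-Based Singleton Congestion Games}

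A \emph{priority-based singleton congestion game}, or simply a \emph{game}, is a tuple
\[
(N,E,(\mathcal S_i)_{i\in N},(p_e)_{e\in E},(d_e)_{e\in E}).
\]
The finite sets $N$ and $E$ consist of the players and the resources. Player $i$ chooses a resource $S_i$ from her nonempty strategy space $\mathcal S_i\subseteq E$, and $S=(S_i)_{i\in N}$ is a \emph{profile}. Each resource $e$ has a priority function $p_e\colon N\to\ZZ_{++}$. On $e$, player $j$ \emph{precedes} $i$ if $p_e(j)<p_e(i)$, and is \emph{tied} with $i$ if $p_e(j)=p_e(i)$. We specify $p_e$ only for the players who can choose $e$. The priorities are \emph{consistent} if $p_e$ does not depend on $e$.

A \emph{delay function} is a map $d\colon\ZZ_+\times\ZZ_{++}\to\RR_+$ which is nondecreasing in both arguments and satisfies
\begin{equation}
\label{EQaxiom}
d(x,y)\le d(x+y-1,1).
\end{equation}
Let $n_e^{<q}(S)$ and $n_e^q(S)$ count the players $j$ on $e$ with $p_e(j)<q$ and $p_e(j)=q$, respectively. A player $i$ with $S_i=e$ pays
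\[
\gamma_i(S)=d_e\bigl(n_e^{<p_e(i)}(S),\,n_e^{p_e(i)}(S)\bigr).
\]
Let $(S_{-i},e)$ be the profile obtained by moving $i$ to $e$. Then $S$ is a \emph{pure Nash equilibrium} if $\gamma_i(S)\le\gamma_i(S_{-i},e)$ for all $i\in N$ and $e\in\mathcal S_i$.

We call a game \emph{affine} if its delays have the form used in \cite{BV23}, namely
\[
d_e(x,y)=\alpha_e\Bigl(x+\frac{y+1}{2}\Bigr)+\beta_e\qquad(\alpha_e,\beta_e\in\RR_+).
\]
Unlike \cite{BV23}, we allow inconsistent priorities. As in \cite{Tak24}, the model of \cite{AGMRV08} is included by putting $d_e(x,y)=+\infty$ for all $x\ge1$. We call these games \emph{exclusive}.

\begin{theorem}[\cite{Tak24}; \cite{AGMRV08} for exclusive games]
\label{THMtak}
Every priority-based singleton congestion game has a pure Nash equilibrium.
\end{theorem}

In computational problems, the input is promised to lie in the class under discussion. It lists the values $d_e(x,y)$ for which $x+y$ is at most the number of players who can choose $e$, and all finite values are rational.

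\subsection{Strong Equilibria}

A \emph{deviation} from $S$ is a profile $T\ne S$, and its \emph{movers} are the players $i$ with $T_i\ne S_i$. We denote by $A_e$ the set of movers arriving at $e$, and by $L_e$ the set of movers leaving $e$. For $\rho\ge1$, the deviation is \emph{$\rho$-profitable} if $\rho\,\gamma_i(T)<\gamma_i(S)$ for every mover $i$. It is \emph{profitable} if it is $1$-profitable.

A profile is a \emph{strong equilibrium} \cite{Aum59} if it has no profitable deviation. It is a \emph{$k$-strong equilibrium} \cite{AFM09} if it has no profitable deviation with at most $k$ movers, and a \emph{$\rho$-approximate strong equilibrium} \cite{Alb09,FT09} if it has no $\rho$-profitable deviation. Coalition members who do not move can be dropped, so these definitions agree with the usual ones.

If $T$ is a $\rho$-profitable deviation from a pure Nash equilibrium $S$, then
\begin{equation}
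\label{EQbasic}
\rho\,\gamma_i(T)<\gamma_i(S)\le\gamma_i(S_{-i},e)\qquad(e\in E,\ i\in A_e).
\end{equation}

A game in which all players are tied on all resources is a classical singleton congestion game.

\begin{theorem}[\cite{HL97}]
\label{THMhl}
In a classical singleton congestion game with nondecreasing delays, every pure Nash equilibrium is strong.
\end{theorem}

\section{Priorities and the Size of Coalitions}
\label{SECsmall}

\subsection{Consistent Priorities}

Theorem~\ref{THMhl} carries over to consistent priorities.

\begin{proposition}
\label{PROPcons}
In a game with consistent priorities, every pure Nash equilibrium is strong.
\end{proposition}

\begin{proof}
Suppose that $T$ is a profitable deviation from a pure Nash equilibrium $S$, and let $q$ be the smallest priority value of a mover. The players of smaller value do not move, and those of larger value do not affect the players of value $q$. Restricting $S$ and $T$ to the players of value $q$ thus gives a pure Nash equilibrium and a profitable deviation in the classical game with delays $y\mapsto d_e(n_e^{<q}(S),y)$. This contradicts Theorem~\ref{THMhl}.
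\end{proof}

\subsection{Inconsistent Priorities}

For arbitrary priorities, Theorem~\ref{THMtak} extends to coalitions of two.

\begin{theorem}
\label{THMtwo}
In every game, every pure Nash equilibrium is $2$-strong.
\end{theorem}

\begin{proof}
Suppose that a pure Nash equilibrium $S$ has a profitable deviation $T$ with two movers $i$ and $j$. By \eqref{EQbasic} and monotonicity, each of them arrives at a resource which somebody leaves. Hence they exchange their resources. Let $e=S_j=T_i$ and $\gamma_j(S)=d_e(x,y)$, where $x$ and $y$ are the counts for $j$ in $S$.

If $i$ preceded $j$ on $e$, we would have $\gamma_i(T)=\gamma_i(S_{-i},e)$, contrary to \eqref{EQbasic}. If they are tied, then $\gamma_i(T)=d_e(x,y)$. If $j$ precedes $i$, then at least $x+y-1$ users of $e$ precede $i$ in $T$, and $\gamma_i(T)\ge d_e(x,y)$ by \eqref{EQaxiom}. Therefore $\gamma_i(S)>\gamma_i(T)\ge\gamma_j(S)$. By symmetry $\gamma_j(S)>\gamma_i(S)$, a contradiction.
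\end{proof}

It does not extend to coalitions of three, because two players can trade places with one.

\begin{theorem}
\label{THMthree}
There is an affine game with four players and three resources which has no $3$-strong equilibrium. For every $\rho\ge1$, there are an exclusive game and a game with finite delays, both of this size, in which every profile has a $\rho$-profitable deviation with at most three movers.
\end{theorem}

\begin{proof}
Players $a,b,c$ choose between resources $e$ and $f$, and player $g$ chooses between $f$ and $o$. All players are tied on $e$. On $f$, the tied players $c,g$ precede the tied players $a,b$. Assume that
\begin{equation}
\label{EQchain}
d_e(0,1)<d_f(0,1)<d_o(0,1)<d_f(0,2)<d_e(0,2)<d_f(1,1).
\end{equation}
Given a profile, we take the first of the following cases that applies.
\begin{enumerate}
\item Neither $c$ nor $g$ is on $f$. Then $g$ gains by moving to $f$. In the later cases, therefore, each of $a,b$ pays at least $d_f(1,1)$ unless she is on $e$.
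\item Player $c$ is on $e$. If she is alone there, then $a$ gains by joining her. Otherwise $c$ pays at least $d_e(0,2)$ and gains by moving to $f$, where she pays $d_f(0,2)$.
\item Both $c$ and $g$ are on $f$. Then $g$ gains by moving to $o$.
\item One of $a,b$ is not on $e$. She gains by moving to $e$, where she pays at most $d_e(0,2)$.
\item Players $a,b$ are on $e$, player $c$ is on $f$, and $g$ is on $o$. Move $a,b$ to $f$ and $c$ to $e$. The costs of $a,b$ fall from $d_e(0,2)$ to $d_f(0,2)$, and that of $c$ falls from $d_f(0,1)$ to $d_e(0,1)$.
\end{enumerate}
Thus no profile is $3$-strong. The affine delays with
\[
(\alpha_e,\beta_e)=(8,11),\qquad(\alpha_f,\beta_f)=(4,16),\qquad(\alpha_o,\beta_o)=(0,21)
\]
give the values $19,20,\dots,24$ in \eqref{EQchain}.

For the second claim, take $B>\rho$. Put $d_e(0,1)=1$, $d_f(0,1)=B$, and $d_o(0,\cdot)=B^2$. For $y\ge2$, put $d_f(0,y)=B^3$ and $d_e(0,y)=B^4$. Let all delays with $x\ge1$ equal $+\infty$, or let all of them equal $B^5$. Consecutive terms of \eqref{EQchain} then differ by a factor greater than $\rho$, so each deviation above is $\rho$-profitable.
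\end{proof}

This game can serve as a clause gadget.

\begin{theorem}[$\star$]
\label{THMnp}
For each fixed $k\ge3$, deciding the existence of a $k$-strong equilibrium is NP-complete, both for affine games and for exclusive games.
\end{theorem}

\section{A Dichotomy of Delay Functions}
\label{SECdich}

\subsection{Optimistic and Pessimistic Functions}

Every delay function satisfies $d(x,1)\le d(x,y)\le d(x+y-1,1)$. It is \emph{optimistic} if the first inequality is always an equality, and \emph{pessimistic} if the second one is. For a set $\DD$ of delay functions, a \emph{$\DD$-game} is a game in which each $d_e$ has the form $\alpha d+\beta$ with $d\in\DD$ and $\alpha,\beta\in\RR_+$. For example, the affine games arise from the single function $x+(y+1)/2$, which is neither optimistic nor pessimistic.

\begin{theorem}
\label{THMdich}
Let $\DD$ be a set of delay functions.
\begin{enumerate}
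\item[(i)] If all functions in $\DD$ are optimistic, or all are pessimistic, then every pure Nash equilibrium of every $\DD$-game is strong.
\item[(ii)] Otherwise, some $\DD$-game has no strong equilibrium. If moreover the functions in $\DD$ are rational-valued, then deciding whether a $\DD$-game has a strong equilibrium is $\SigTwo$-complete, and deciding whether a given pure Nash equilibrium is strong is coNP-complete. This holds even if every player has at most four strategies.
\end{enumerate}
\end{theorem}

Part (i) adapts the familiar arguments for stable matchings and for Theorem~\ref{THMhl}, and is proved in the appendix. We prove part (ii) here.

\subsection{Three Kinds of Resources}

Assume that $\DD$ contains a function which is not optimistic and a function, possibly the same, which is not pessimistic. We use \emph{dummy} players, each of whom has a single strategy. The other players are \emph{active}. We temporarily allow $\beta<0$. Adding one large constant to all delays at the end restores $\beta\ge0$ and changes no comparison of costs.

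\begin{lemma}
\label{LEMgadget}
Let $0<h<H$. Each of the following resources can be realized by a function $\alpha d+\beta$ with $d\in\DD$ and $\alpha>0$, together with a number of dummies that depends only on $\DD$.
\begin{description}
\item[Line of height $h$.] The active players are strictly ordered. The first active user pays $h$, and every other active user pays at least $H$.
\item[Pool of height $h$.] The active players are tied. A single active user pays $0$, two pay $h$ each, and more than two pay at least $h$ each.
\item[Junction of height $h$.] One active player, the senior, precedes at most two tied active players, the juniors. The senior pays $h$. A junior pays less than $h+1$ if the senior is absent, and more than $h+1$ if she is present.
\end{description}
\end{lemma}

\begin{proof}
Let $d\in\DD$ be not optimistic. Then $d(x,y)<d(x,y+1)$ for some $x,y$. For a pool, let $x$ dummies precede the active players and let $y-1$ dummies be tied with them. Choose $\alpha,\beta$ mapping $d(x,y)$ to $0$ and $d(x,y+1)$ to $h$.

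We also have $d(x,1)<d(x,y+1)\le d(x+y,1)$, so $d(x',1)<d(x'+1,1)$ for some $x'$. For a line, let $x'$ dummies precede the active players, and map these two values to $h$ and $H$.

Now let $d\in\DD$ be not pessimistic, say $d(x_0,y_0)<d(x_0+y_0-1,1)$. The sequence $d(x_0+j,y_0-j)$, $j=0,\dots,y_0-1$, increases at some step. Hence $d(x,y+1)<d(x+1,y)$ for some $x\ge0$ and $y\ge1$. Let $\mu$ be the mean of these two values, and note that $\mu>d(x,1)$. For a junction, let $x$ dummies precede the senior and let $y-1$ dummies be tied with the juniors. Map $d(x,1)$ to $h$ and $\mu$ to $h+1$. Before this mapping, the delay of a junior is at most $d(x,y+1)<\mu$ without the senior, and at least $d(x+1,y)>\mu$ with her.
\end{proof}

In a profitable deviation, a pool will let one arrival force two departures, and a junction will let one departure make room for two arrivals.

\subsection{The Reduction}

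Let $\psi$ be a CNF formula with at most three literals per clause, whose variables are partitioned into sets $X$ and $Y$. It is $\SigTwo$-complete to decide whether there is an assignment $\xi$ to $X$ for which $\psi(\xi,\cdot)$ is unsatisfiable \cite{Sto76,Wra76}. By repeating clauses, we may assume that there are $m=2^K$ clauses, where $K\ge1$ and $m\ge|X|+|Y|$. Put $H=2K+4$.

Most active players are \emph{residents}. A resident can choose her \emph{home} or one of her \emph{targets}, and she is a \emph{guest} of her targets. Her \emph{height} is that of her home.

A \emph{merging tree of height $h$} is a complete binary tree of junctions with $K$ layers. Its root has height $h$, and each child is higher than its parent by one. Each junction has one resident, who is its senior. The residents of the two children of a junction are its guests and its juniors. The leaves have $m$ junior positions in total, which we call \emph{inputs}. An input is either given to a guest of height $h+K$ or left unused. The resident of the root is the \emph{output}.

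The game consists of the following parts.
\begin{enumerate}
\item The \emph{hub} is a line of height $1$. In order of priority, it is available to its resident $r$, to a \emph{guard} $g$, and to one guest, specified in item~5. The only other strategy of $g$ is a private line of height $2$.
\item There is a complete binary tree of pools with $K$ layers. Its root has height $K+4$, and each child is higher than its parent by one. Each pool has two residents and one guest. The guest of the root is $r$. The two residents of a non-leaf pool are the guests of its two children, one for each child. The $m$ residents of the leaves have height $2K+3$. They are identified with the clauses and called \emph{clause players}.
\item Each literal has a merging tree of height $K+3$. Each clause player is given an input in the tree of each of her literals.
\item Each $v\in Y$ has one line of height $K+2$. Its resident $w_v$ comes first, followed by two guests, the outputs of the trees of $v$ and $\neg v$.

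Each $v\in X$ has two lines of height $K+2$, one for each of its literals. On both lines, a \emph{selector} $z_v$ comes first and a resident $w_v$ second. They are followed by one guest, the output of the tree of that literal. The selector can choose only these two lines. The resident $w_v$ can choose both, and her home is defined to be the one which $z_v$ does not use.
\item The \emph{final tree} is a merging tree of height $2$. Each $w_v$ is given one of its inputs. Its output is the guest of the hub.
\end{enumerate}

Every player has at most four strategies, and every resource is available to at most three active players. Apart from the private line of $g$, the resources form a cyclic sequence of layers: the hub, the pools from the root to the leaves, the literal trees from the leaves to the roots, the variable lines, and the final tree from the leaves to the root. The targets of a resident lie in the layer after her home.

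Call a resource \emph{closed} in a profile if it is used by an active player who is not one of its guests. Lemma~\ref{LEMgadget} and the choice of heights give the following property:
\begin{equation}
\label{EQclosed}
\text{a resident on a closed target pays more than her height.}
\end{equation}

For an assignment $\xi$ to $X$, define a profile $S^\xi$ as follows. Each selector uses the line of her false literal, each resident is at home, and $g$ is on her private line.

\begin{lemma}
\label{LEMpne}
The pure Nash equilibria of the game are exactly the profiles $S^\xi$.
\end{lemma}

\begin{proof}
In $S^\xi$, each resident pays her height and all targets are closed. A resident $w_v$ would pay at least $H$ on the line used by her selector, and so would $g$ on the hub. A selector pays $K+2$ on either line. Thus $S^\xi$ is a pure Nash equilibrium.

Conversely, let $S$ be a pure Nash equilibrium, and let $\xi$ be determined by the positions of the selectors. We first show, by induction from the root pool, that no pool is used by both its guest and one of its residents. Such a guest would pay more than her height, by \eqref{EQclosed}. If she is $r$, she can pay her height on the hub. Otherwise her home is the parent pool. By induction it has at most one active user, so she can pay at most her height there. Both cases contradict the equilibrium condition.

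It follows that every resident who is away from home could pay at most her height by returning. Hence no resident is on a closed target, and no $w_v$ shares a line with her selector.

The hub is closed, since otherwise $g$ would gain by moving to it. Therefore its guest is at home, and the root of the final tree is closed. We continue backwards through the layers. If all resources of a layer are closed, then all residents of the preceding layer are at home, so all resources of that layer are closed as well. (A line used by a selector is always closed.) Thus every resident is at home, including $r$. Then $g$ is on her private line, and $S=S^\xi$.
\end{proof}

\begin{lemma}
\label{LEMdev}
The profile $S^\xi$ has a profitable deviation if and only if $\psi(\xi,\cdot)$ is satisfiable.
\end{lemma}

\begin{proof}
Suppose that $\xi$ extends to a satisfying assignment. Move each clause player to the tree of one of her true literals. Move the following players to their unique targets: $r$, the residents of the non-leaf pools, all residents of the trees of true literals, all $w_v$, and all residents of the final tree.

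Now the only active user of each pool is its guest, who pays $0$. Every junction with an arrival has lost its senior, so each arrival pays less than her height. Every line with an arrival has exactly one active user. Her cost falls from $K+3$ to $K+2$ on a variable line, and from $2$ to $1$ on the hub. The deviation is therefore profitable.

Conversely, let $T$ be a profitable deviation from $S^\xi$. No selector moves, since her cost is constant. Hence no $w_v$ moves to the line of her selector, and every moving resident moves to a target. By \eqref{EQclosed}, this target is not closed in $T$. So it is not the line of a selector, it has at least one resident, and all of its residents move.

The guard can gain only if $r$ moves, so in any case some resident moves. Following the targets through the layers, we find that $r$ moves. Then all residents of all pools move. Each clause player thus enters the tree of one of her literals, which we call \emph{chosen}. The output of this tree then moves to a variable line. A chosen literal over $X$ is true under $\xi$, because the line of the false literal is closed. The two literals of a variable in $Y$ are not both chosen, because one of the two outputs would pay at least $H$. Hence $\xi$ extends to an assignment making all chosen literals true, and this assignment satisfies $\psi$.
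\end{proof}

\begin{proof}[Proof of Theorem~\ref{THMdich}(ii)]
Every strong equilibrium is a pure Nash equilibrium. By Lemmas~\ref{LEMpne} and \ref{LEMdev}, the game has a strong equilibrium if and only if $\psi(\xi,\cdot)$ is unsatisfiable for some $\xi$. If $X=\emptyset$, the pure Nash equilibrium is unique, and it is strong if and only if $\psi$ is unsatisfiable. In particular, a satisfiable $\psi$ gives a game without a strong equilibrium.

The construction uses a fixed finite set of values of at most two functions in $\DD$. If these are rational, it takes polynomial time, which proves both hardness claims. Membership in $\SigTwo$ and in coNP holds because a given deviation can be tested for profitability in polynomial time.
\end{proof}

\begin{corollary}
\label{CORapx}
For each fixed rational $\rho\ge1$, deciding the existence of a $\rho$-approximate strong equilibrium is $\SigTwo$-complete, both for exclusive games and for games with arbitrary finite delay functions.
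\end{corollary}

\begin{proof}
We realize the three resources without dummies. For a line or a junction, put $d(0,y)=h$. For a pool, put $d(0,1)=0$ and $d(0,y)=h$ for $y\ge2$. For $x\ge1$, put $d(x,y)=+\infty$ in the exclusive case and $d(x,y)=H$ in the finite case. Lemmas~\ref{LEMpne} and \ref{LEMdev} apply, and all finite delays are integers. Now replace each finite delay $h$ by $B^h$, where $B>\rho$ is an integer. This preserves the axioms and all comparisons of costs, and makes every profitable deviation $\rho$-profitable.
\end{proof}

\section{Affine Delay Functions}
\label{SECaffine}

In contrast to Corollary~\ref{CORapx}, the gain of a coalition is bounded in affine games. For $0<t<1$, define
\begin{equation}
\label{EQF}
F(t)=2^{-t}\int_0^1\max\{u^{-t},2\}\,du
=2^{1-t}\Bigl(1+\frac{t}{1-t}\,2^{-1/t}\Bigr).
\end{equation}
The function $F$ is convex, since $\max\{(2u)^{-t},2^{1-t}\}$ is convex in $t$ for every $u$. We have
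\[
F(1/3)=1.6866\ldots,\qquad F(0.35)=1.6857\ldots,\qquad F(2/5)=1.6943\ldots.
\]
Hence $F$ attains its minimum $\rho^*$ at a point $\tau\in(1/3,2/5)$. Numerically, $\rho^*\approx1.6858$. The proofs use only the location of $\tau$ and the resulting bounds
\[
\frac85<2^{3/5}\cdot\frac{17}{16}<\rho^*<2.
\]

\begin{theorem}
\label{THMaffine}
\leavevmode
\begin{enumerate}
\item[(i)] Every pure Nash equilibrium of an affine game is a $\rho^*$-approximate strong equilibrium.
\item[(ii)] For every $\rho$ with $1\le\rho<\rho^*$, there is an affine game whose unique pure Nash equilibrium is not a $\rho$-approximate strong equilibrium. In this game every player has two strategies and all $\beta_e$ are zero.
\end{enumerate}
\end{theorem}

\subsection{Upper Bound}

We give each mover $i$ the weight $\gamma_i(S)^{-\tau}$ and show that a resource with an arrival loses more weight than it receives. The following inequality does the main work. In its application, $\ell$ counts departures, $z+y$ counts arrivals, and $\sigma$ accounts for the players who stay.

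\begin{lemma}
\label{LEMineq}
Let $\sigma\in\RR_+$, $z,\ell\in\ZZ_+$, and $y\in\ZZ_{++}$. Put $C=\sigma+z+(y+1)/2$ and $U=\sigma+\ell+1$. If $\rho^*C<U$, then
\begin{equation}
\label{EQineq}
\sum_{k=1}^z(\rho^*k)^{-\tau}+y\,(\rho^*C)^{-\tau}
\ \le\ \ell\Bigl(\sigma+\frac{\ell+1}{2}\Bigr)^{-\tau}.
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side increases with $\ell$, and $\rho^*>1$. Thus \eqref{EQineq} holds if $z=0$ and $y\le\ell$. Assume from now on that $z\ge1$ or $y\ge\ell+1$.

Put $R=U/\rho^*>C$ and $g(v)=(R/v)^\tau-2$ for $v>0$. We multiply both sides of \eqref{EQineq} by $U^\tau$ and estimate them separately.

With $b=2\sigma+2z+1$ we have $y=2C-b$. The function $v\mapsto(2v-b)v^{-\tau}$ is increasing for $v>0$, so $y(R/C)^\tau\le2R-b$. The left-hand side, multiplied by $U^\tau$, is therefore at most
\begin{equation}
\label{EQleft}
\sum_{k=1}^zg(k)+2R-2\sigma-1.
\end{equation}
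The right-hand side, multiplied by $U^\tau$, equals
\begin{align}
2^\tau(U-\sigma-1)(1+\sigma/U)^{-\tau}
&\ge2^\tau(U-\sigma-1)(1-\tau\sigma/U)\notag\\
&\ge2^\tau\bigl(U-(1+\tau)\sigma-1\bigr)\notag\\
&\ge2^\tau U-2\sigma-1-\tau.\label{EQright}
\end{align}
The last step uses $2^\tau\le1+\tau$ and $(1+\tau)^2<2$. By \eqref{EQF} and $U=F(\tau)R$,
\[
I:=2^\tau U-2R=\int_0^R\max\{g(v),0\}\,dv=2R\,\frac{\tau}{1-\tau}\,2^{-1/\tau}.
\]
Comparing \eqref{EQleft} with \eqref{EQright}, it suffices to prove that $I-\sum_{k=1}^zg(k)\ge\tau$.

If $z\ge1$, then $1\le z<R$. Since $g$ is decreasing,
\[
I-\sum_{k=1}^zg(k)\ \ge\ \int_0^zg(v)\,dv-\sum_{k=1}^zg(k)
\ \ge\ \int_0^1g(v)\,dv-g(1)=\frac{\tau R^\tau}{1-\tau}\ \ge\ \tau.
\]
If $z=0$, then $y\ge\ell+1$, and hence $\rho^*(\sigma+(y+1)/2)<\sigma+y$. This gives $\rho^*(y+1)<2y$. Since $\rho^*>8/5$, we obtain $y\ge5$ and $R>C\ge3$. Moreover $2^{-1/\tau}/(1-\tau)>3/16$, because $\tau>1/3$. Thus $I>6\cdot(3/16)\,\tau>\tau$.
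\end{proof}

\begin{proof}[Proof of Theorem~\ref{THMaffine}(i)]
Suppose that $T$ is a $\rho^*$-profitable deviation from a pure Nash equilibrium $S$. Every mover has a positive cost in $S$. We show that
\begin{equation}
\label{EQweight}
\sum_{i\in A_e}\gamma_i(S)^{-\tau}<\sum_{i\in L_e}\gamma_i(S)^{-\tau}
\qquad\text{whenever }A_e\ne\emptyset.
\end{equation}
This yields a contradiction, because the sets $A_e$ partition the movers, and so do the sets $L_e$.

Fix $e$ with $A_e\ne\emptyset$. By \eqref{EQbasic}, $d_e$ is not constant. After scaling all delays by a common factor, we may assume that $\alpha_e=1$. A user of $e$ then pays $\beta_e+1$, plus $1$ for each user preceding her, plus $1/2$ for each other user tied with her.

Let $q$ be the largest value of $p_e$ on $A_e$. Let $y$ be the number of arrivals of value $q$, and put $z=|A_e|-y$. Let $L'=\{j\in L_e: p_e(j)\le q\}$ and $\ell=|L'|$. Among the players who stay on $e$, suppose that $s$ have value less than $q$ and $s'$ have value $q$. Put $\sigma=\beta_e+s+s'/2$, and define $C$ and $U$ as in Lemma~\ref{LEMineq}. An arrival of value $q$ pays $C$ in $T$, and would pay at most $U$ if she moved to $e$ alone. Thus $\rho^*C<U$ by \eqref{EQbasic}. In particular, $\ell\ge1$.

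Consider the costs in $S$ of the players in $L'$. The constant $\beta_e$ and the staying players contribute at most $\sigma$ to each of them. The players in $L_e\setminus L'$ contribute nothing. Each pair within $L'$ contributes exactly $1$ to the sum of these costs. Their average is therefore at most $\sigma+(\ell+1)/2$. Since $v\mapsto v^{-\tau}$ is convex and decreasing,
\[
\sum_{i\in L_e}\gamma_i(S)^{-\tau}\ge\ell\Bigl(\sigma+\frac{\ell+1}{2}\Bigr)^{-\tau}.
\]

Next consider the arrivals of one fixed value less than $q$. Suppose that there are $a$ of them, preceded by $j$ other arrivals. In $T$ each pays at least $j+(a+1)/2$, which is the average of $j+1,\dots,j+a$. By convexity, their sum of $\gamma_i(T)^{-\tau}$ is at most $\sum_{k=j+1}^{j+a}k^{-\tau}$. Adding over all values gives
\[
\sum_{i\in A_e}\gamma_i(S)^{-\tau}
<\sum_{i\in A_e}\bigl(\rho^*\gamma_i(T)\bigr)^{-\tau}
\le\sum_{k=1}^z(\rho^*k)^{-\tau}+y\,(\rho^*C)^{-\tau}.
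\]
Now \eqref{EQweight} follows from Lemma~\ref{LEMineq}.
\end{proof}

\subsection{Lower Bound}

The estimates above are nearly tight when a large tied class leaves a resource, and the arrivals consist of a short ordered queue followed by another tied class. We combine scaled copies of this situation so that every leaving player finds a place.

Fix $\rho$ with $1\le\rho<\rho^*$, and put $u_0=2^{-1/\tau}$. For a large integer $n$, let
\[
z=\lfloor u_0n/\rho\rfloor,\qquad y=\lfloor2(1-u_0)n/\rho\rfloor.
\]
For $s=1,\dots,z+y$, define
\[
v_s=\begin{cases}2\rho s/n&(s\le z),\\2&(s>z),\end{cases}
\qquad r_s=\lceil n\log_2v_s\rceil.
\]
Note that $r_s\le n$. The next lemma determines how many copies of each scale we need. Its proof uses exponential tilting, a standard device for large deviations and branching random walks (see, e.g., \cite{Big77}).

\begin{lemma}
\label{LEMbalance}
If $n$ is sufficiently large, there are nonnegative integers $(b_j)_{j\in\ZZ}$ with finite nonempty support such that
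\begin{equation}
\label{EQbalance}
\sum_{s=1}^{z+y}b_{j-r_s}\ge n\,b_j\qquad(j\in\ZZ).
\end{equation}
\end{lemma}

\begin{proof}
For $0<t<1$, let
\[
G(t)=\int_0^{u_0}(2u)^{-t}\,du+(1-u_0)\,2^{1-t},\qquad
P_n(t)=\frac1n\sum_{s=1}^{z+y}2^{-tr_s/n}.
\]
By \eqref{EQF}, we have $G\le F$, with equality at $\tau$. Both functions are differentiable, so $G'(\tau)=F'(\tau)=0$. Since $G$ is strictly convex, $\tau$ is its unique minimizer, and $G(\tau)=\rho^*$.

We have $v_s\le2^{r_s/n}<2^{1/n}v_s$. The Riemann sums of the monotone integrable function $(2u)^{-t}$ converge to its integral, so $P_n(t)\to G(t)/\rho$ for every $t\in(0,1)$. As the functions $P_n$ are convex, the convergence is uniform on $[1/3,2/5]$. For large $n$, therefore, $P_n>1$ on this interval, and $P_n(\tau)$ is smaller than the values at both endpoints. Hence $P_n$ has a stationary point $t_n$ with $P_n(t_n)>1$. With $\omega=2^{t_n/n}$, this means that
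\[
P:=\sum_s\omega^{-r_s}>n,\qquad\sum_sr_s\,\omega^{-r_s}=0.
\]

Let $V=\sum_sr_s^2\omega^{-r_s}$, and choose a positive integer $J$ with $(P-n)(2J-1)>V$. Put $b_j=\omega^j\max\{J^2-j^2,0\}$. For $|j|<J$ we have $J^2-j^2\ge2J-1$, and thus
\[
\sum_sb_{j-r_s}\ \ge\ \omega^j\sum_s\omega^{-r_s}\bigl(J^2-(j-r_s)^2\bigr)
=\omega^j\bigl(P(J^2-j^2)-V\bigr)\ >\ n\,b_j.
\]
These finitely many strict inequalities persist when the positive $b_j$ are replaced by sufficiently close positive rationals. We then clear the denominators. For $|j|\ge J$, inequality \eqref{EQbalance} holds because $b_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THMaffine}(ii)]
Take $n$ and $(b_j)$ from Lemma~\ref{LEMbalance}, and let $\lambda>1$ be a parameter. A \emph{block of level $j$} is a resource with $\beta_e=0$ and $\alpha_e=a_j:=2\lambda^j/(n+1)$. In order of priority, it has
\begin{enumerate}
\item $n$ tied \emph{residents};
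\item $n$ strictly ordered \emph{guards};
\item $z$ strictly ordered \emph{seats}, numbered $1,\dots,z$;
\item $y$ tied seats, numbered $z+1,\dots,z+y$.
\end{enumerate}
A seat is a position in the priority order. It is either given to one resident of another block or left unused. Each guard chooses between her block and a private resource $o$ with $\beta_o=0$ and $\alpha_o=(n+1/2)a_j$.

Take two groups of blocks, each containing $b_j$ blocks of level $j$ for every $j$. Reserve seat $s$ of a block of level $j$ for a resident of level $j+r_s$ in the other group. Each group has $nb_j$ residents of level $j$, and $\sum_sb_{j-r_s}$ seats are reserved for them. By \eqref{EQbalance}, we can give every resident a seat of her own. Her two strategies are her home block and the block of her seat.

Let $S$ be the profile in which all residents are at home and all guards are on their private resources. A resident of level $j$ pays $a_j(n+1)/2=\lambda^j$ in $S$. Let $T$ be obtained from $S$ by moving all residents to their seats.

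Consider the holder of seat $s$ in a block of level $j$, whose cost in $S$ is $\lambda^{j+r_s}$. First let $\lambda=2^{1/n}$, so that $\lambda^{r_s}\ge v_s$. If $s\le z$, she pays at most $a_js$ in $T$, and
\[
\rho\,a_js=\lambda^j\,\frac{2\rho s}{n+1}<\lambda^jv_s\le\lambda^{j+r_s}.
\]
If $s>z$, she pays at most $a_j(z+(y+1)/2)$. Since $z+y/2\le n/\rho$ and $\rho<2$,
\[
\rho\,a_j\Bigl(z+\frac{y+1}2\Bigr)\le a_j\Bigl(n+\frac\rho2\Bigr)<2\lambda^j=\lambda^{j+r_s}.
\]
Thus $T$ is a $\rho$-profitable deviation from $S$. By continuity, this remains true for some $\lambda$ with $1<\lambda<2^{1/n}$, which we now fix.

It remains to show that $S$ is the only pure Nash equilibrium. In any pure Nash equilibrium, each block of level $j$ is used by at least $n$ of its own residents and guards. Otherwise some guard is absent, and she would gain by entering at a cost of at most $na_j$. A player using seat $s$ of this block would therefore pay at least
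\[
(n+1)a_j=2\lambda^j>\lambda^{j+n}\ge\lambda^{j+r_s}.
\]
At home she pays at most $\lambda^{j+r_s}$, whatever the others do. Hence all residents are at home. A guard would then pay at least $(n+1)a_j$ on her block, so all guards are on their private resources. Thus no profile other than $S$ is a pure Nash equilibrium, and $S$ is one by Theorem~\ref{THMtak}.
\end{proof}

\section{Conclusion}

We have determined how far the existence theorem of \cite{Tak24} for non-player-specific singleton games extends to coalitions. It extends to pairs but not to triples. For sets of delay functions closed under nonnegative scaling and shifting, it extends to all coalitions exactly in the optimistic and the pessimistic case. For affine delays, the best factor that can be guaranteed for a pure Nash equilibrium is $\rho^*$.

Theorem~\ref{THMaffine}(ii) concerns exact pure Nash equilibria. A profile which is not a pure Nash equilibrium might achieve a factor below $\rho^*$, and we have not determined the best factor over all profiles. By the affine game in Theorem~\ref{THMthree}, it is greater than $1$. It also remains open whether the dichotomy holds when all players have the same strategy space.

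\appendix
\section{Omitted Proofs}

\subsection{Proof from Section~\ref{SECsmall}}

\begin{proof}[Proof of Theorem~\ref{THMnp}]
For fixed $k$, a profile has polynomially many deviations with at most $k$ movers, so the problem is in NP. We reduce from the satisfiability of CNF formulas in which each literal occurs at most twice, which is NP-complete \cite[Chapter~9]{Pap94}.

For each clause, take a copy of the affine or the exclusive game in the proof of Theorem~\ref{THMthree}. For each literal $\ell$, add a resource $\ell$. For each variable, add a \emph{selector}, who chooses between the resources of its two literals. The player $a$ of a clause may also choose the resources of the literals of that clause. On a literal resource the selector comes first, and the at most two other players are tied. In the affine case put $(\alpha_\ell,\beta_\ell)=(12,0)$, and in the exclusive case put $d_\ell(0,\cdot)=0$. In both cases,
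\[
d_\ell(0,2)<d_e(0,1),\qquad d_\ell(1,1)\ge d_f(1,1).
\]
In any profile, we regard the literals whose resources are used by selectors as false.

Suppose that the formula is unsatisfiable. In every profile, some clause then has only false literals. Its player $a$ pays at least $d_f(1,1)$ on each of her literal resources. The five cases in the proof of Theorem~\ref{THMthree} thus apply unchanged to this copy, and give a profitable deviation with at most three movers.

Suppose that the formula has a satisfying assignment, and place the selectors accordingly. Restrict the players $a$ to the resources of true literals. This is a classical singleton congestion game, and we place them in a pure Nash equilibrium of it. In each copy, put $b$ on $e$, $c$ on $f$, and $g$ on $o$.

Consider a profitable deviation from this profile. No selector moves, since her cost is constant. A player $a$ can gain only on the resource of another true literal, so none of these players moves, by Theorem~\ref{THMhl}. Each $b$ pays her least possible cost $d_e(0,1)$, and so she stays. Then $c$ would pay at least $d_e(0,2)$ on $e$, and so she stays. Finally, $g$ would pay $d_f(0,2)$ on $f$, and so she stays. There is no mover, and hence the profile is a strong equilibrium.
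\end{proof}

\subsection{Proof from Section~\ref{SECdich}}

\begin{proof}[Proof of Theorem~\ref{THMdich}(i)]
Scaling and shifting preserve both optimism and pessimism. Suppose that $T$ is a profitable deviation from a pure Nash equilibrium $S$.

First assume that all delay functions are optimistic, so that the cost of a player on a resource depends only on the number of users preceding her. Let $i$ be a mover minimizing $\gamma_i(T)$, and let $e=T_i$. By \eqref{EQbasic}, some player in $L_e$ precedes $i$ on $e$. Choose $j\in L_e$ minimizing $p_e(j)$. All users of $e$ who precede $j$ in $S$ stay on $e$, and they also precede $i$. Therefore $\gamma_j(T)<\gamma_j(S)\le\gamma_i(T)$, which contradicts the choice of $i$.

Next assume that all delay functions are pessimistic, and write $d_e(x,y)=\phi_e(x+y)$ with $\phi_e$ nondecreasing. For each $e$ with $A_e\ne\emptyset$, choose $i_e\in A_e$ with the largest priority value, say $q_e$. Let
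\[
m_e=n_e^{<q_e}(S)+n_e^{q_e}(S),\qquad L_e'=\{j\in L_e:p_e(j)\le q_e\}.
\]
By \eqref{EQbasic},
\[
\phi_e\bigl(m_e+|A_e|-|L_e'|\bigr)=\gamma_{i_e}(T)<\phi_e(m_e+1).
\]
Hence $|A_e|\le|L_e'|\le|L_e|$. Since $\sum_e|A_e|=\sum_e|L_e|$, we have $|A_e|=|L_e|$ for every $e$, and $L_e'=L_e$ whenever $A_e\ne\emptyset$.

Now let $j$ be a mover maximizing $\gamma_j(S)$, and let $e=S_j$. Then $A_e\ne\emptyset$ and $j\in L_e'$. It follows that
\[
\gamma_{i_e}(S)>\gamma_{i_e}(T)=\phi_e(m_e)\ge\gamma_j(S),
\]
which contradicts the choice of $j$.
\end{proof}

\end{document}
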